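# Instance-optimal sequential learning of bounded operators under dependent data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to universal constants, the minimax cumulative prediction error for learning a bounded linear operator between Hilbert spaces from noisy partial observations, when inputs and sensors may depend arbitrarily on the past. The answer is an operator information gain, a log-determinant maximized under two matrix constraints. We construct a single predictor whose error, uniformly in time and with high probability, is at most a constant times the information gain of the realized design, plus a confidence term. Conversely, on every deterministic design, an error of this order is unavoidable even when the design is known in advance. No dimension factor, mixing condition or excitation assumption is needed. As consequences, dependent data are no harder than worst-case independent data, and we obtain an exact learnability criterion and sharp rates for smooth inputs and sensors.

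## 1 Introduction

Data for operator learning often come from one trajectory of a dynamical system, or from experiments chosen in response to earlier outcomes. Each output is typically seen through a few sensors, which may also change over time. The target is usually bounded but need not be Hilbert–Schmidt: transport and wave propagators are not even compact.

Oliveira (2026) analyzes this setting through self-normalized concentration and bounds the error of Hilbert–Schmidt ridge regression for bounded targets. That work derives a rate under finite-dimensional persistent excitation, and suggests that general rates may follow from an operator-valued version of the maximum information gain. Two questions remain. Which quantity determines how fast a bounded operator can be learned? And how much is lost because the data are dependent?

**Contribution.** We answer both questions for cumulative prediction error. We define an information gain $\gamma$ adapted to the operator norm and show that it is the minimax error of every fixed design, up to universal constants. Our main result is that one predictor attains this error on every predictable design, without knowing the design, its law or the horizon. The predictor learns a two-sided regularizer online and filters out the directions that are not worth estimating. Ridge regression has no such guarantee: it can incur error $T^{1/3}$ for every choice of its parameter on a design with $\gamma=O(\log T)$.

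**Related work.** Log-determinant bounds for Hilbert balls are classical (Vovk, 2001; Azoury and Warmuth, 2001; Srinivas et al., 2010; Abbasi-Yadkori et al., 2011). Raman et al. (2024) show that the operator-norm ball is not online learnable when inputs range over a whole unit ball. Chen and Sanz-Alonso (2026) obtain minimax rates for batch estimation of bounded operators between Sobolev spaces, and Kachaiev et al. (2026) study ergodic trajectories. Sequential complexities (Rakhlin and Sridharan, 2014) describe the worst case over adaptive designs, rather than the realized one.

For a fixed design, our criterion corresponds to Gaussian redundancy, which Mourtada (2023) characterizes through covering numbers. Juditsky and Nemirovski (2018) prove that linear estimators are near-optimal for fixed designs on sets that include the operator-norm ball, up to logarithmic factors.

Passing to adaptive designs can be costly. It widens pointwise confidence intervals (Lattimore, 2023; Hu and Simchi-Levi, 2026), and it destroys the uniform regret bounds available for unbounded linear classes (Chen et al., 2026). Our regularizer is related to adaptive preconditioning for linear losses (Duchi et al., 2011; Gupta et al., 2018; Jiang et al., 2026), and the aim of matching the complexity of the realized sequence follows Foster et al. (2017).

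## 2 Background and problem formulation

**Notation.** Let $\mathcal U,\mathcal V,\mathcal Y$ be separable real Hilbert spaces with fixed orthonormal bases. In each, $P_n$ projects onto the first $n$ basis vectors. The space $\mathcal L=\mathcal L(\mathcal U,\mathcal V)$ of bounded operators is the dual of the trace class $\mathcal S_1$ under $\langle F,\Phi\rangle=\operatorname{tr}(F^*\Phi)$. Its unit ball is $\mathbb B$. Schatten norms are written $\|\cdot\|_p$. For $H\succeq0$, put $\|x\|_H^2=\langle x,Hx\rangle$.

**Sequential operator learning.** An *observation map* is the adjoint $A=M^*:\mathcal L\to\mathcal Y$ of a compact map $M:\mathcal Y\to\mathcal S_1$ with $\|M\|\le1$. The main example is $AF=DFu$, where $u$ is an input, $D$ is a compact sensing operator and $\|D\|\,\|u\|\le1$. Any finite number of sensors is allowed. For an unknown $F_\star\in\mathbb B$, we observe

$$y_t=A_tF_\star+\xi_t,\qquad t\in\mathbb N.$$

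Here $A_t=M_t^*$ is predictable for a filtration $(\mathfrak F_t)$. The noise $\xi_t$ is an $\mathfrak F_t$-measurable sequence of coordinates satisfying

$$\mathbb E\big[\exp\langle v,\xi_t\rangle\mid\mathfrak F_{t-1}\big]\le \exp(\|v\|^2/2)\quad\text{for all finitely supported }v. \tag{1}$$

This includes $\mathcal Y$-valued sub-Gaussian noise with covariance proxy at most $I$. It also includes *white noise*, whose coordinates are independent standard Gaussians. Nothing else is assumed about the data. In particular, the law of $A_t$ may depend on $F_\star$.

A *predictor* outputs $\hat y_t\in\mathcal Y$ from $A_{1:t}$ and $y_{1:t-1}$. Its cumulative error is

$$\mathcal E_T=\sum_{t=1}^T\|\hat y_t-A_tF_\star\|^2 .$$

The model covers nonlinear stochastic dynamics through conditional mean embeddings. Suppose that $\mathbb E[\psi(x_t)\mid\mathfrak F_{t-1}]=F_\star\varphi(x_{t-1})$ for feature maps of norm at most one. If $y_t=D_t\psi(x_t)$ for predictable compact contractions $D_t$, then (1) holds by Hoeffding's lemma.

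## 3 Main result

**Definition 1 (Operator information gain).** A finite family $X_1,\dots,X_k\in\mathcal L$ is *admissible* if $\sum_iX_iX_i^*\preceq I$ and $\sum_iX_i^*X_i\preceq I$. Set

$$\gamma(A_{1:T})=\sup\ \log\det\Big(I_k+\Big[\sum_{t=1}^T\langle A_tX_i,A_tX_j\rangle\Big]_{i,j=1}^k\Big),$$

where the supremum is over all $k$ and all admissible families.

Thus $\gamma/2$ is the largest information that the design provides, in white noise, about a Gaussian operator $X=\sum_i g_iX_i$ with $\mathbb EXX^*\preceq I$ and $\mathbb EX^*X\preceq I$. In finite dimensions it is the value of a concave program.

**Theorem 3.1 (Instance-optimal prediction).** *There are universal constants $\kappa_1,\kappa_2>0$ with the following properties.*

*(i) There is a predictor, linear in the past outputs and free of tuning parameters, such that for every $F_\star\in\mathbb B$, every data process as in Section 2 and every $\delta\in(0,1]$,*

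$$\mathbb P\Big[\forall T\in\mathbb N,\quad \mathcal E_T\le\kappa_1\big(\gamma(A_{1:T})+\log(e/\delta)\big)\Big]\ge1-\delta. \tag{2}$$

*(ii) For every deterministic sequence $A_{1:T}$ and every predictor, which may know this sequence in advance, white noise gives*

$$\sup_{F_\star\in\mathbb B}\mathbb E\,\mathcal E_T\ge\kappa_2\,\gamma(A_{1:T}).$$

Part (i) tolerates misspecification. If $y_t=f_t+\xi_t$ with predictable $\|f_t\|\le1$, the same bound holds for $\sum_t\|\hat y_t-f_t\|^2$ after adding $\kappa_1\sum_t\|f_t-A_tF_\star\|^2$.

The predictor uses penalties $\operatorname{tr}(F^*CF)+\operatorname{tr}(FRF^*)$, which are at most $\operatorname{tr}C+\operatorname{tr}R$ on $\mathbb B$. It is built in three steps.

1. A matrix differential equation increases $C$ and $R$ online. Its total log-determinant cost is within a constant factor of that of the best pair in hindsight (Lemma B.3).
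2. That cost can still be much larger than $\gamma$. We therefore feed the equation only those directions in which the design exceeds the current regularized covariance. This dominates the design by a penalty plus a term of cost $O(1+\gamma)$ (Lemma B.4).
3. We turn this domination into a causal splitting of each $A_t$ (Lemma B.5). One part can be ignored, and we run regularized least squares on the other.

The proofs are in Appendices B and C.

## 4 Applications to operator learning

### 4.1 Maximum information gain and confidence sets

For a family $\mathcal X$ of observation maps, let $\Gamma_T(\mathcal X)=\sup_{A_{1:T}\in\mathcal X^T}\gamma(A_{1:T})$. Let $\mathcal R_T(\mathcal X)$ be the minimax value of $\mathbb E\,\mathcal E_T$ over $F_\star\in\mathbb B$ and all data processes with $A_t\in\mathcal X$. Let $\mathcal R_T^{\rm iid}(\mathcal X)$ be the minimax value under white noise and i.i.d. $A_t$ of known law, maximized over laws on $\mathcal X$.

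**Corollary 4.1 (Dependent versus independent data).** *For every $\mathcal X$ and $T$,*

$$\tfrac{\kappa_2}2\,\Gamma_T(\mathcal X)\le\mathcal R_T^{\rm iid}(\mathcal X)\le\mathcal R_T(\mathcal X)\le\kappa_1\big(\Gamma_T(\mathcal X)+2\big).$$

The conversion of Abbasi-Yadkori et al. (2012) gives guarantees for the operator itself. Let $\alpha_T$ denote the bound on $\mathcal E_T$ in (2).

**Corollary 4.2 (Estimation error).** *With probability at least $1-\delta$, for all $T$, the set $\{F\in\mathbb B:\sum_{t\le T}\|A_tF-\hat y_t\|^2\le\alpha_T\}$ contains $F_\star$. On this event, every element $\widehat F$ of the set and every $\Phi\in\mathcal S_1$ satisfy*

$$|\langle F_\star-\widehat F,\Phi\rangle|\le2\inf_{v_1,\dots,v_T\in\mathcal Y}\Big\{\Big\|\Phi-\sum_tM_tv_t\Big\|_1+\Big(\alpha_T\sum_t\|v_t\|^2\Big)^{1/2}\Big\}.$$

### 4.2 Learnability and convergence rates

We now take scalar observations $A_tF=\langle F,\Phi_t\rangle$ and identify $\mathcal X$ with a subset of the unit ball of $\mathcal S_1$.

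**Theorem 4.3 (Learnability).** *We have $\mathcal R_T(\mathcal X)=o(T)$ if and only if*

$$\epsilon_n:=\sup_{\Phi\in\mathcal X}\|(I-P_n)\Phi(I-P_n)\|_1\longrightarrow0 .$$

For observations $\langle v_t,F_\star u_t\rangle$ with $u_t,v_t$ in the unit balls, it therefore suffices that either the inputs or the sensors lie in a compact set. Smoothness of both gives polynomial rates with three regimes.

**Theorem 4.4 (Smooth inputs and sensors).** *Let $\mathcal U=\mathcal V=\ell_2$, and let $a,b>0$ satisfy $a+b\ne\frac12$ and $|a-b|\ne\frac12$. For $\mathcal X=\{v\otimes u:\sum_jj^{2a}u_j^2\le1,\ \sum_ii^{2b}v_i^2\le1\}$,*

$$\mathcal R_T(\mathcal X)\asymp_{a,b}T^\theta,\qquad\theta=\max\Big\{\frac1{1+2(a+b)},\ \frac2{3+2(a+b)},\ \frac1{2+2\min(a,b)}\Big\}.$$

The three exponents correspond to designs that probe a diagonal, a square block, and a single row or column of $F_\star$.

### 4.3 Comparison with ridge regression

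Let $\mathcal V=\mathbb R$, let $F_\star u=u_1$, and let $4$ divide $T$. Use the first basis vector as input for $T/2$ rounds, and then use each of the next $T/4$ basis vectors twice. Hadamard's inequality gives $\gamma\le\log(1+T/2)+2$.

Under white noise, ridge regression with parameter $\lambda$ accumulates squared bias at least $\frac14\min(\lambda,T/2)$ in the first phase. In the second it accumulates variance $T/(4(1+\lambda)^2)$. Its expected error is thus $\Omega(T^{1/3})$ for every $\lambda$, whereas Theorem 3.1 gives $O(\log T)$.

## 5 Discussion

For cumulative prediction of bounded operators, dependence costs only a universal factor. Convergence rates along a trajectory therefore reduce to a deterministic estimate of $\gamma$ for the inputs and sensors that occurred.

The result has three limitations. The lower bound concerns deterministic designs and white noise, and structured noise or a design that reveals $F_\star$ may allow smaller errors. Compactness of $M_t$ excludes full observation of an infinite-dimensional output, which Oliveira (2026) treats under trace-class noise. Finally, our normalization bounds the signal-to-noise ratio of each round. We have not optimized the constants or the computational cost.

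## A Further background

### A.1 Definitions

Let $\mathbb M$ be the space of real matrices of a given finite size, with the trace inner product. Its operator-norm unit ball is again written $\mathbb B$. For a linear map $A$ from $\mathbb M$ to a Hilbert space, $\|A\|=\sup_{F\in\mathbb B}\|AF\|$.

Let $\mathcal P$ be the set of operators $\Sigma=\sum_iX_i\otimes X_i$ on $\mathbb M$ with $(X_i)$ admissible. The sums $\sum_iX_iX_i^*$ and $\sum_iX_i^*X_i$ are linear functions of $\Sigma$, so $\mathcal P$ is convex and compact. For $G\succeq0$ on $\mathbb M$, put

$$\gamma(G)=\max_{\Sigma\in\mathcal P}\log\det(I+\Sigma G).$$

**Definition 2 (Weights).** A *weight* is a pair $Q=(C,R)$ of positive-definite matrices. It acts on $\mathbb M$ as the positive-definite operator $QX=CX+XR$, and its *size* is $|Q|=\operatorname{tr}C+\operatorname{tr}R$. For $B\succeq0$ on $\mathbb M$, put

$$\beta(B)=\inf_Q\big\{|Q|+\log\det(I+Q^{-1}B)\big\}.$$

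We have $\|F\|_Q^2\le|Q|$ for $F\in\mathbb B$. The function $\beta$ is monotone, and $\beta(cB)\le c\beta(B)$ for $c\ge1$.

### A.2 Existing results

**Parallel sums** (Anderson and Duffin, 1969). For $Q\succ0$ and $B\succeq0$, let $Q:B=Q-Q(Q+B)^{-1}Q$. The identity $\|x\|^2_{Q:B}=\min_z\{\|x-z\|_Q^2+\|z\|_B^2\}$ shows that $Q:B$ is jointly monotone and homogeneous.

The next lemma is the dual form of the noncommutative Khintchine inequality (Lust-Piquard and Pisier, 1991). We recall the truncation proof of Haagerup and Musat (2007) to fix the constant for real scalars.

**Lemma A.1 (Lifting).** *Let $X_1,\dots,X_k\in\mathbb M$ be admissible and let $g$ be standard Gaussian in $\mathbb R^k$. There is a measurable $F=F(g)\in\mathbb B$ with $\mathbb E[g_iF]=X_i/2$ for all $i$. Consequently, every linear map $A$ into a Hilbert space satisfies*

$$\sum_i\|AX_i\|^2\le4\|A\|^2. \tag{3}$$

*Proof.* Put $X=\sum_ig_iX_i$ and $u_{ij}=X_iX_j^*$. By Wick's formula,

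$$\mathbb E(XX^*)^2=\Big(\sum_iX_iX_i^*\Big)^2+\sum_{i,j}u_{ij}u_{ji}^*+\sum_{i,j}u_{ij}u_{ij}^*\preceq3I,$$

since the middle sum is dominated by the last. Clip the singular values of $X$ at $1$ to obtain $F_0\in\mathbb B$, and let $X'=X-F_0$. Since $(s-1)_+\le s^2/4$, we have $\mathbb EX'X'^*\preceq\frac3{16}I$, and likewise for $X'^*X'$.

By Bessel's inequality, the family $2\mathbb E[g_iX']$ is admissible. Iterating gives $F_0,F_1,\ldots\in\mathbb B$, and $F=\sum_{j\ge0}2^{-j-1}F_j$ has the required property. Bessel's inequality applied to $AF$ gives (3). ∎

**Lemma A.2 (Volume).** *There is a universal $\kappa_0\in(0,1]$ such that, for every surjective linear $\pi:\mathbb M\to\mathbb R^k$, the body $\pi(\mathbb B)$ lies in a centered ellipsoid $\mathcal D$ with $\operatorname{vol}\pi(\mathbb B)\ge\kappa_0^k\operatorname{vol}\mathcal D$.*

Indeed, the polar of $\pi(\mathbb B)$ is the unit ball of a subspace of $\mathcal S_1$, which has cotype 2 (Tomczak-Jaegermann, 1974). By the volume-ratio theorem of Bourgain and Milman (1987), this polar contains a centered ellipsoid carrying a fraction at least $c^k$ of its volume, with $c>0$ universal. Taking polars and applying their reverse Santaló inequality gives the statement.

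## B Auxiliary results

Write $E_nF=P_nFP_n$ and $\mathbb M_n=E_n\mathcal L$. For an observation map $A$, let $A^{(n)}=P_nAE_n$. Adjoints of such finite sections are taken with respect to the trace inner product.

**Lemma B.1 (Finite sections and perturbations).** *We have $\|A-A^{(n)}\|\to0$ and*

$$\gamma(A_{1:T})=\sup_n\gamma\Big(\sum_tA_t^{(n)*}A_t^{(n)}\Big).$$

*Moreover, any two sequences of observation maps satisfy*

$$\gamma(A_{1:T})\le2\gamma(A'_{1:T})+8\sum_t\|A_t-A_t'\|^2. \tag{4}$$

*Proof.* The contractions $E_n$ and $P_n$ converge strongly to the identity on $\mathcal S_1$ and $\mathcal Y$. Since $M$ is compact, $E_nMP_n\to M$ in norm, which is the first claim. The second follows because $E_n$ preserves admissibility and $P_n$ decreases Gram matrices.

It suffices to prove (4) on finite sections. Given an admissible family, let $K,K',K''$ be its Gram matrices under $A$, $A'$ and $A-A'$. Then $K\preceq2K'+2K''$, so

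$$\log\det(I+K)\le2\log\det(I+K')+2\operatorname{tr}K''.$$

Now apply (3). ∎

**Lemma B.2 (Duality).** *For all $G,S\succeq0$ on $\mathbb M$,*

$$\gamma(G)\le\beta(G),\qquad\beta(G^{1/2}SG^{1/2})\le\gamma(G)+\operatorname{tr}S.$$

*Proof.* The program defining $\gamma(G)$ is concave and strictly feasible. With multipliers $C,R$, its Lagrangian is $\log\det(I+\Sigma G)+|Q|-\operatorname{tr}(Q\Sigma)$. Adding a vanishing multiple of $I$ shows that positive-definite multipliers suffice. Strong duality gives

$$\gamma(G)=\inf_Q\big\{|Q|+h(Q^{-1/2}GQ^{-1/2})\big\},\qquad h(K)=\sup_{S\succeq0}\big\{\log\det(I+SK)-\operatorname{tr}S\big\}.$$

By Hadamard's inequality in an eigenbasis of $K$,

$$h(K)=\sum_j\sup_{x\ge0}\{\log(1+x\lambda_j(K))-x\}.$$

The elementary bound

$$\log(1+x\lambda)\le x+\log_+\lambda \tag{5}$$

yields $h(K)\le\log\det(I+K)$, and hence the first claim. Since $h$ depends only on the spectrum,

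$$\log\det(I+Q^{-1}G^{1/2}SG^{1/2})=\log\det(I+SG^{1/2}Q^{-1}G^{1/2})\le h(Q^{-1/2}GQ^{-1/2})+\operatorname{tr}S.$$

Adding $|Q|$ and taking the infimum proves the second claim. ∎

**The weight flow.** Let $B(\tau)$ be a continuous, piecewise linear, nondecreasing path of operators on $\mathbb M$, with $B(0)=0$. Given a weight $Q=(C,R)$, write

$$\Theta=\int_0^1(Q+\mu B)^{-1}\dot B\,(Q+\mu B)^{-1}\,d\mu=\sum_ie_i\otimes e_i,\qquad e_i\in\mathbb M .$$

The weight evolves according to

$$\begin{aligned}\dot C&=Y+\sum_ie_iRe_i^*,&\quad CY+YC&=\sum_iCe_ie_i^*C,\\ \dot R&=Y'+\sum_ie_i^*Ce_i,&\quad RY'+Y'R&=\sum_iRe_i^*e_iR.\end{aligned}\tag{6}$$

The right-hand sides are linear in $\Theta$, so they do not depend on the choice of the $e_i$.

**Lemma B.3 (Learning the regularizer).** *Let $|Q(0)|\le1$. Then (6) has a unique solution along the whole path, and $C,R$ are nondecreasing. The cost $m(\tau)=\int_0^\tau\operatorname{tr}((Q+B)^{-1}\dot B)$ satisfies*

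$$|Q(\tau)|=|Q(0)|+\tfrac32m(\tau),\qquad m(\tau)\le1+96\,\beta(B(\tau)).$$

*Proof.* **Step 1: existence and size.** The solution of $CY+YC=Z$ is $\int_0^\infty e^{-uC}Ze^{-uC}du$. Hence $Y,Y'\succeq0$, and $C,R$ are nondecreasing. Multiplying the equation for $Y$ by $C^{-1}$ and taking traces gives $2\operatorname{tr}Y=\sum_i\|C^{1/2}e_i\|_2^2$, and similarly for $Y'$. Therefore $\frac d{d\tau}|Q|=\frac32\sum_i\|e_i\|_Q^2$.

Conjugating by $Q^{-1/2}$ and using $\int_0^1(1+\mu x)^{-2}d\mu=(1+x)^{-1}$ gives

$$\sum_i\|e_i\|_Q^2=\operatorname{tr}(Q\Theta)=\operatorname{tr}((Q+B)^{-1}\dot B)=\dot m. \tag{7}$$

This proves the size identity. Since $\dot m\le\operatorname{tr}(Q(0)^{-1}\dot B)$, the solution stays in a compact set of weights on bounded intervals. The vector field is smooth on each linear piece of $B$, so the solution exists and is unique.

**Step 2: a potential.** Fix any weight $Q_\sharp=(C_\sharp,R_\sharp)$, and define

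$$N=(C^2+C_\sharp^2)^{1/2},\quad U=N^{-1}C,\qquad N'=(R^2+R_\sharp^2)^{1/2},\quad V=RN'^{-1}.$$

Both $U$ and $V$ are contractions. Operator monotonicity of the square root gives $C\preceq N$ and $C_\sharp\preceq N$. Consequently,

$$U^*C_\sharp U\preceq CN^{-1}C\preceq C,\qquad(I-U)^*C(I-U)\preceq C-CN^{-1}C. \tag{8}$$

For the second inequality, expand the product and use $U^*C=CU=CN^{-1}C$ together with $U^*CU\preceq U^*NU=CN^{-1}C$.

Let $\Psi=\operatorname{tr}(C-N)+\operatorname{tr}(R-N')$. The number $\operatorname{tr}N$ is the trace norm of the block row $[C\ \ C_\sharp]$, so $-|Q_\sharp|\le\Psi\le0$. Moreover,

$$\frac d{d\tau}\operatorname{tr}(C-N)=\operatorname{tr}\dot C-\tfrac12\operatorname{tr}\big(N^{-1}(C\dot C+\dot CC)\big)=\operatorname{tr}\Big(\dot C\,\big(I-\tfrac12(U+U^*)\big)\Big).$$

By (6) and (8), the term $Y$ in $\dot C$ contributes

$$\tfrac12\sum_i\operatorname{tr}\big(e_i^*(C-CN^{-1}C)e_i\big)\ge\tfrac12\sum_i\|C^{1/2}(I-U)e_i\|_2^2 .$$

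Since $U$ is a contraction, $(I-U)^*(I-U)\preceq2I-U-U^*$. The other term in $\dot C$ thus contributes at least $\frac12\sum_i\|(I-U)e_iR^{1/2}\|_2^2$. Adding the transposed estimates for $R$, we obtain

$$\dot\Psi\ge\tfrac12\sum_i\Big(\|(I-U)e_i\|_Q^2+\|e_i(I-V)\|_Q^2\Big). \tag{9}$$

**Step 3: comparison with $Q_\sharp$.** For $e\in\mathbb M$, put $\tilde e=UeV$. By (8) and its analogue for $V$, we have $\|\tilde e\|_{Q_\sharp}\le\|e\|_Q$. Next,

$$\begin{aligned}C^{1/2}(e-\tilde e)&=C^{1/2}e(I-V)+C^{1/2}(I-U)eV,\\(e-\tilde e)R^{1/2}&=(I-U)eR^{1/2}+Ue(I-V)R^{1/2}.\end{aligned}$$

These identities give $\|e-\tilde e\|_Q^2\le2\|(I-U)e\|_Q^2+2\|e(I-V)\|_Q^2$. With (9), it follows that $\sum_i\|e_i-\tilde e_i\|_Q^2\le4\dot\Psi$.

Applying Cauchy–Schwarz to $\|e\|_Q^2=\langle Qe,e-\tilde e\rangle+\langle Qe,\tilde e\rangle$ yields

$$\|e\|_Q\le\|e-\tilde e\|_Q+\|Qe\|_{Q_\sharp^{-1}}.$$

Square this inequality, sum over the $e_i$, and integrate using (7). The result is

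$$m(\tau)\le8|Q_\sharp|+2\operatorname{tr}\Big(Q_\sharp^{-1}\int_0^\tau Q\Theta Q\Big). \tag{10}$$

**Step 4: the log-determinant.** For $\mu\in(0,1]$, let $L_\mu=Q(Q+\mu B)^{-1}$. Then $Q\Theta Q=\int_0^1L_\mu\dot BL_\mu^*\,d\mu$. Differentiating the parallel sum gives

$$\frac d{d\tau}(Q:\mu B)=(I-L_\mu)\dot Q(I-L_\mu)^*+\mu L_\mu\dot BL_\mu^*\succeq\mu L_\mu\dot BL_\mu^* .$$

Hence

$$\int_0^\tau Q\Theta Q\preceq\int_0^1\big(Q(\tau):\mu B(\tau)\big)\frac{d\mu}\mu .$$

Fix $\tau$ and any weight $Q_\circ$. Since (10) holds for every $Q_\sharp$, we may choose $Q_\sharp=Q_\circ+Q(\tau)/24$. Then $Q(\tau):\mu B(\tau)\preceq24\,(Q_\sharp:\mu B(\tau))$, and

$$\int_0^1\operatorname{tr}\big(Q_\sharp^{-1}(Q_\sharp:\mu B(\tau))\big)\frac{d\mu}\mu=\log\det(I+Q_\sharp^{-1}B(\tau))\le\log\det(I+Q_\circ^{-1}B(\tau)).$$

Substituting into (10) and using the size identity,

$$m(\tau)\le8|Q_\circ|+\tfrac13+\tfrac12m(\tau)+48\log\det(I+Q_\circ^{-1}B(\tau)).$$

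Rearrange and take the infimum over $Q_\circ$. ∎

**Lemma B.4 (Online domination).** *Let $0=G_0\preceq G_1\preceq\cdots$ be operators on $\mathbb M$, and let $Q_0$ be a weight with $|Q_0|\le1$. There are nondecreasing weights $Q_t$ and operators $0=B_0\preceq B_1\preceq\cdots$, with $(Q_t,B_t)$ determined by $G_{1:t}$, such that*

$$G_t\preceq384\,(Q_t+B_t),\qquad|Q_t|\le4+288\,\gamma(G_t),\qquad\beta(B_t)\le1+2\gamma(G_t).$$

*Proof.* We maintain one weight flow, started from $(Q_0,0)$. In round $t$, repeat the following step while $G_t\not\preceq384(Q+B)$:

> Take a top unit eigenvector $w$ of $G_t^{1/2}(Q+B)^{-1}G_t^{1/2}$, and set $\phi=G_t^{1/2}w$. Continue the flow with $\dot B=\phi\otimes\phi$ until $\|\phi\|^2_{(Q+B)^{-1}}=192$.

At the start of a step, $\|\phi\|^2_{(Q+B)^{-1}}>384$. This quantity is continuous, nonincreasing, and at most $1/u$ after time $u$, so the step ends. Throughout each step $\dot m\ge192$. The total elapsed time therefore satisfies $\tau\le m/192$.

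Every $\phi$ used up to and including round $t$ satisfies $\phi\otimes\phi\preceq G_t$. It thus has the form $G_t^{1/2}w'$ with $\|w'\|_2\le1$. Hence $B=G_t^{1/2}SG_t^{1/2}$ for some $S\succeq0$ with $\operatorname{tr}S\le m/192$. Lemmas B.2 and B.3 give

$$\beta(B)\le\gamma(G_t)+\frac m{192},\qquad m\le1+96\gamma(G_t)+\frac m2 .$$

So $m\le2+192\gamma(G_t)$ after any finite number of steps. This implies the bounds on $|Q|$ and $\beta(B)$.

It remains to show that the round ends. The bounds on $m$ and $\tau$ keep $Q+B$ bounded. Each step increases $Q+B$ and at least halves $\|\phi\|^2_{(Q+B)^{-1}}$. The new operator thus has all eigenvalues at least $1$, and one at least $2$, relative to the old one. So each step at least doubles $\det(Q+B)$, and only finitely many steps occur. Let $(Q_t,B_t)$ be the final state. ∎

The next lemma is a recursive form of causal factorization, in the spirit of Arveson (1975).

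**Lemma B.5 (Causal splitting).** *Let $A_t$ be linear maps from $\mathbb M$ to Hilbert spaces, and apply Lemma B.4 to $G_t=\sum_{i\le t}A_i^*A_i$. There are linear maps $W_t$ on $\mathbb M$, determined by $A_{1:t}$, such that for all $T$ and $F\in\mathbb M$,*

$$\sum_{t\le T}\|A_tW_tF\|^2\le385\,\|F\|_{B_T}^2,\qquad\sum_{t\le T}\|A_t(I-W_t)F\|^2\le385\,\|F\|_{Q_T}^2 .$$

*Proof.* Let $Z_t=385(Q_t+B_t)-G_t\succ0$. Writing $\Delta$ for increments, set

$$J_t=Z_t+A_t^*A_t=Z_{t-1}+385\,\Delta B_t+385\,\Delta Q_t.$$

Define $W_0=0$ and $W_t=J_t^{-1}(Z_{t-1}W_{t-1}+385\,\Delta B_t)$. Then

$$I-W_t=J_t^{-1}\big(Z_{t-1}(I-W_{t-1})+385\,\Delta Q_t\big).$$

Suppose that $H_i\succeq0$ have invertible sum $J$, and let $\bar x=J^{-1}\sum_iH_ix_i$. Expanding $\sum_i\|x_i-\bar x\|_{H_i}^2\ge0$ gives $\|\bar x\|_J^2\le\sum_i\|x_i\|_{H_i}^2$.

Apply this to the three summands of $J_t$, with the points $(W_{t-1}F,F,0)$. We obtain

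$$\|W_tF\|_{Z_t}^2+\|A_tW_tF\|^2\le\|W_{t-1}F\|_{Z_{t-1}}^2+385\,\|F\|_{\Delta B_t}^2 .$$

Summing over $t$ proves the first claim. The second follows in the same way from the points $((I-W_{t-1})F,0,F)$ and $Z_0=385\,Q_0$. ∎

**Lemma B.6 (Bounded priors).** *Let $A:\mathbb M\to\mathbb R^d$ be linear and let $\xi$ be standard Gaussian. Let $\mathcal I$ be the supremum of the mutual information $I(F;AF+\xi)$ over random $F\in\mathbb B$ independent of $\xi$. Then $2\mathcal I\ge\kappa_2\gamma(A^*A)$, where $\kappa_2=(12+6\pi e/\kappa_0^2)^{-1}$.*

*Proof.* Let $\Sigma=\sum_iX_i\otimes X_i$ attain $\gamma(A^*A)$. Put $X=\sum_ig_iX_i$, and take $F=F(g)$ from Lemma A.1. Then $\Sigma'=\mathbb E[F\otimes F]$ lies in $\mathcal P$. Define

$$K=A\Sigma A^*,\qquad K'=A\Sigma'A^*,\qquad \bar K=(K+K')/2.$$

Let $\lambda_1,\dots,\lambda_k$ be the eigenvalues of $\bar K$ exceeding $1$, and let $\Pi$ be their spectral projection. Put $K_0=\Pi^\perp K\Pi^\perp$ and $s=\operatorname{tr}K_0$. Fischer's determinant inequality and $K\preceq2\bar K$ give

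$$\gamma(A^*A)=\log\det(I+K)\le\sum_{j\le k}\log(3\lambda_j)+s. \tag{11}$$

*Large eigenvalues.* Suppose $k\ge1$, and let $\ell=(\prod_j\lambda_j)^{1/k}$. The map $\Pi A$ is onto the range of $\Pi$. Let $\mathcal D=\{z:\|z\|_H\le1\}$ be the ellipsoid that Lemma A.2 provides for this map.

Applying (3) to $H^{1/2}\Pi A$ and $(\Sigma+\Sigma')/2$ gives $\operatorname{tr}(H\,\Pi\bar K\Pi)\le4$. By the arithmetic–geometric mean inequality, $\ell^k\det H\le(4/k)^k$. The Euclidean unit ball has volume at least $(2/\sqrt k)^k$, so $\operatorname{vol}\mathcal D\ge\ell^{k/2}$.

Choose a prior on $\mathbb B$ whose image under $\Pi A$ is uniform on $\Pi A(\mathbb B)$, for instance by taking preimages in $\mathbb B$ of minimal Hilbert–Schmidt norm. The entropy power inequality and concavity of the logarithm yield

$$2\mathcal I\ge k\log\Big(1+\frac{\kappa_0^2\ell}{2\pi e}\Big)\ge\frac{\kappa_0^2}{6\pi e}\sum_{j\le k}\log(3\lambda_j).$$

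*Small eigenvalues.* Let $y=AF(g)+\xi$, so that $I(F;y)=I(g;y)$. Apply the Donsker–Varadhan inequality to the conditional law of $g$ given $y$, with the test function $g\mapsto\frac16\langle\Pi^\perp AX,y\rangle$. This gives

$$\mathcal I\ge\tfrac16\,\mathbb E\langle\Pi^\perp AX,y\rangle-\tfrac1{72}\,\mathbb E\|y\|_{K_0}^2 .$$

The first expectation equals $s/2$, because $\mathbb E[g_iF]=X_i/2$. The second equals $s+\operatorname{tr}(K_0K')$, which is at most $3s$ because $\Pi^\perp K'\Pi^\perp\preceq2I$. Hence $2\mathcal I\ge s/12$.

Substituting both estimates into (11) completes the proof. ∎

## C Proofs of main theorems

### C.1 Proof of Theorem 3.1(i)

We allow $y_t=f_t+\xi_t$ with predictable $\|f_t\|\le1$.

**The predictor.** Set $n_0=1$. Let $n_t$ be the least integer $n\ge n_{t-1}$ with $\|A_t-A_t^{(n)}\|\le2^{-t}$, and put $\bar A_t=A_t^{(n_t)}$. We use two weight flows, both started from $C=R=\operatorname{diag}(2^{-i-1})_{i\ge1}$. Round $t$ has three steps.

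1. Apply Lemmas B.4 and B.5 to $\bar A_{1:t}$, obtaining $Q_t,B_t,W_t$. Put $\tilde A_t=\bar A_tW_t$.
2. Put $B_t'=\sum_{i\le t}\tilde A_i^*\tilde A_i$. Continue the second flow along the segment from $B'_{t-1}$ to $B_t'$, obtaining a weight $Q_t'$ and total cost $m_t'$.
3. With $H_t=Q_t'+B_t'$ and $S_t=\sum_{i\le t}\tilde A_i^*y_i$, predict $\hat y_t=\tilde A_tH_t^{-1}S_{t-1}$.

The first $t$ rounds may be computed in any $\mathbb M_n$ with $n\ge n_t$, with the same predictions. Indeed, suppose that $C,R$ commute with $P_{n_t}$ and that $B,\dot B$ are supported on $\mathbb M_{n_t}$. Then every $e_i$ in (6) lies in $\mathbb M_{n_t}$, and only the leading blocks of $C,R$ change. The vectors $\phi$ and the maps $W_i$, $i\le t$, are then also supported on $\mathbb M_{n_t}$.

We select eigenvectors by a fixed Borel rule that does not depend on $n$. The maps $\tilde A_t$ and the predictions $\hat y_t$ are then predictable, and only the first $n_t$ coordinates of $y_t$ are used.

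**Deterministic estimates.** Fix $T$, work in $\mathbb M_{n_T}$, and write $\gamma_T=\gamma(A_{1:T})$. Below, $\lesssim$ hides universal constants. Define

$$F=E_{n_T}F_\star,\qquad z_t=\hat y_t-\tilde A_tF,\qquad\rho_t=f_t-\tilde A_tF,\qquad K_t=\tilde A_tH_t^{-1}\tilde A_t^* .$$

The last three objects are predictable and do not depend on $T\ge t$. Also $0\preceq K_t\preceq I$.

By (4), $\gamma(\bar A_{1:T})\le2\gamma_T+3$. Lemma B.4 then gives $|Q_T|+\beta(B_T)\lesssim1+\gamma_T$. Lemma B.5 gives $B_T'\preceq385B_T$, so Lemma B.3 yields $|Q_T'|+m_T'\lesssim1+\gamma_T$.

Along the $t$th segment of the second flow, $Q'+B'\preceq H_t$. Hence $\operatorname{tr}K_t\le m_t'-m_{t-1}'$, and

$$|Q_T'|+\sum_{t\le T}\operatorname{tr}K_t\lesssim1+\gamma_T. \tag{12}$$

Next, $\rho_t=(f_t-A_tF_\star)+(A_t-\bar A_t)F_\star+\bar A_t(I-W_t)F$. Lemma B.5 and $\|F\|_{Q_T}^2\le|Q_T|$ give

$$\sum_{t\le T}\|\rho_t\|^2\lesssim1+\gamma_T+\sum_{t\le T}\|f_t-A_tF_\star\|^2. \tag{13}$$

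We now follow the analysis of Vovk (2001) and Azoury and Warmuth (2001), allowing the regularizer to increase. Let $x_t=H_t^{-1}S_{t-1}$. Since $H_t-H_{t-1}\succeq\tilde A_t^*\tilde A_t$,

$$\|S_{t-1}\|^2_{H_{t-1}^{-1}}\ge2\langle S_{t-1},x_t\rangle-\|x_t\|^2_{H_{t-1}}\ge\|S_{t-1}\|^2_{H_t^{-1}}+\|\hat y_t\|^2 .$$

On the other hand,

$$\|S_t\|^2_{H_t^{-1}}=\|S_{t-1}\|^2_{H_t^{-1}}+2\langle y_t,\hat y_t\rangle+\|y_t\|_{K_t}^2 .$$

Combine these relations, sum over $t$, and use $\|S_T\|^2_{H_T^{-1}}\ge2\langle S_T,F\rangle-\|F\|^2_{H_T}$. After rearranging,

$$\sum_{t\le T}\|z_t\|^2\le2\sum_{t\le T}\langle z_t,\rho_t+\xi_t\rangle+|Q_T'|+\sum_{t\le T}\|y_t\|_{K_t}^2. \tag{14}$$

**Concentration.** Let $g$ be an independent standard Gaussian vector. Then $\exp(\|\xi_t\|_{K_t}^2/4)=\mathbb E_g\exp(\langle K_t^{1/2}g,\xi_t\rangle/\sqrt2)$. By (1) and $K_t\preceq I$,

$$\mathbb E\big[\exp(\|\xi_t\|^2_{K_t}/4)\mid\mathfrak F_{t-1}\big]\le\det(I-K_t/2)^{-1/2}\le\exp(\operatorname{tr}K_t/2).$$

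Consequently, both

$$\exp\sum_{t\le T}\Big(\tfrac14\|\xi_t\|_{K_t}^2-\tfrac12\operatorname{tr}K_t\Big)\qquad\text{and}\qquad\exp\sum_{t\le T}\Big(\tfrac14\langle z_t,\xi_t\rangle-\tfrac1{32}\|z_t\|^2\Big)$$

are nonnegative supermartingales. By Ville's inequality, with probability at least $1-\delta$, for all $T$,

$$\sum_{t\le T}\|\xi_t\|_{K_t}^2\le2\sum_{t\le T}\operatorname{tr}K_t+4\log\frac2\delta,\qquad2\sum_{t\le T}\langle z_t,\xi_t\rangle\le\frac14\sum_{t\le T}\|z_t\|^2+8\log\frac2\delta .$$

We also have $2\langle z_t,\rho_t\rangle\le\frac14\|z_t\|^2+4\|\rho_t\|^2$. Since $\|f_t\|\le1$, we have $\|y_t\|_{K_t}^2\le2\operatorname{tr}K_t+2\|\xi_t\|_{K_t}^2$. On the event above, (14) becomes

$$\frac12\sum_{t\le T}\|z_t\|^2\le4\sum_{t\le T}\|\rho_t\|^2+|Q_T'|+6\sum_{t\le T}\operatorname{tr}K_t+16\log\frac2\delta .$$

Since $\hat y_t-f_t=z_t-\rho_t$, the claim follows from (12) and (13). ∎

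### C.2 Proof of Theorem 3.1(ii)

Draw $F_\star$ from a prior on $\mathbb B\cap\mathbb M_n$. Two white-noise laws whose means differ by $v$ have relative entropy $\|v\|^2/2$. Mutual information is at most the expected relative entropy to any reference law. Conditionally on the past, take as reference the white-noise law with mean $\hat y_t$. This gives

$$I(F_\star;y_t\mid y_{1:t-1})\le\tfrac12\,\mathbb E\|\hat y_t-A_tF_\star\|^2 .$$

By the chain rule and data processing,

$$\mathbb E\,\mathcal E_T\ge2I(F_\star;P_ny_1,\dots,P_ny_T). \tag{15}$$

Apply Lemma B.6 to the stacked map $(A_1^{(n)},\dots,A_T^{(n)})$, and take the supremum over $n$ using Lemma B.1. ∎

### C.3 Proofs of Corollaries 4.1 and 4.2

Integrating the tail in (2) gives the upper bound in Corollary 4.1. The middle inequality is immediate.

For the lower bound, fix $A_{1:T}\in\mathcal X^T$ and a prior on $\mathbb B\cap\mathbb M_n$. Let $\bar y_t=P_ny_t$ be the outputs of this fixed design. They are independent given $F_\star$, so conditioning on more of them can only reduce the information carried by another. Hence, for every $J\subseteq\{1,\dots,T\}$,

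$$I(F_\star;\bar y_J)\ge\sum_{t\in J}I(F_\star;\bar y_t\mid\bar y_{1:t-1}).$$

Now draw $T$ indices independently and uniformly, use the corresponding maps as the design, and let $J$ be the set of drawn indices. Each $t$ belongs to $J$ with probability at least $1-1/e>1/2$. Applying (15) conditionally on the indices shows that the Bayes error is at least $I(F_\star;\bar y_{1:T})$. Lemmas B.6 and B.1 finish the proof.

For Corollary 4.2, membership of $F_\star$ is the event in (2). On that event, $\sum_t\|A_t(F_\star-\widehat F)\|^2\le4\alpha_T$ and $\|F_\star-\widehat F\|_{\rm op}\le2$. Split $\Phi$ into $\Phi-\sum_tM_tv_t$ and $\sum_tM_tv_t$. Trace duality bounds the first part, and Cauchy–Schwarz bounds the second. ∎

### C.4 Proof of Theorem 4.3

By Corollary 4.1, it suffices to study $\Gamma_T$. For a scalar design, put $g_{ij}=\sum_t(\Phi_t)_{ij}^2$. Let $c_i,r_j\ge0$ satisfy $c_i+r_j>0$ whenever $g_{ij}>0$. Lemmas B.1 and B.2, applied with diagonal weights, and Hadamard's inequality give

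$$\gamma(A_{1:T})\le\sum_ic_i+\sum_jr_j+\sum_{g_{ij}>0}\log\Big(1+\frac{g_{ij}}{c_i+r_j}\Big). \tag{16}$$

Zero values of $c_i,r_j$ are obtained as limits on each finite section.

*Sufficiency.* Remove the corner $i,j>n$ from each $\Phi_t$. Apply (16) to what remains, with $c_i=r_i=\sqrt T\,\mathbf 1\{i\le n\}$. Since $\sum g_{ij}\le T$, the remaining design has information gain at most $(2n+1)\sqrt T$. By (4),

$$\Gamma_T\le(4n+2)\sqrt T+8\epsilon_n^2T\qquad\text{for every }n.$$

Thus $\Gamma_T=o(T)$ if $\epsilon_n\to0$.

*Necessity.* The sequence $\epsilon_n$ is nonincreasing. Suppose that $\epsilon_n>\epsilon>0$ for all $n$. Fix $T$ and $\eta>0$, and set $n_0=1$.

Given $n_{t-1}$, choose $\Phi_t\in\mathcal X$ whose corner beyond $n_{t-1}$ has trace norm exceeding $\epsilon$. Choose $n_t$ so large that the block of $\Phi_t$ with indices in $(n_{t-1},n_t]^2$ has trace norm exceeding $\epsilon$, while its corner beyond $n_t$ has trace norm at most $\eta$. Take a contraction $X_t$ supported on that block with $\langle X_t,\Phi_t\rangle>\epsilon$.

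The blocks have disjoint rows and columns, so $(X_t)$ is admissible. The matrix $L_{it}=\langle X_t,\Phi_i\rangle$ has entries bounded by $1$ and diagonal entries exceeding $\epsilon$. Above the diagonal, its entries have modulus at most $\eta$. Hence $|\det L|\ge\epsilon^T-T!\,\eta$.

Minkowski's determinant inequality gives $\det(I+L^*L)^{1/T}\ge1+|\det L|^{2/T}$. Letting $\eta\to0$, we conclude that $\Gamma_T\ge T\log(1+\epsilon^2)$. ∎

### C.5 Proof of Theorem 4.4

By transposition, assume $a\le b$, and put $s=a+b$. Constants in this proof may depend on $a,b$. Again it suffices to estimate $\Gamma_T$.

**Lower bounds.** Choose $k\le T$ positions in a $p\times q$ rectangle, with at most $\Delta$ of them in each row and column. Observe each corresponding matrix unit $\lfloor T/k\rfloor$ times, scaled by $p^{-b}q^{-a}$ so that it lies in $\mathcal X$. The same matrix units scaled by $\Delta^{-1/2}$ are admissible. Therefore

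$$\Gamma_T\ge k\log\big(1+\lfloor T/k\rfloor\,p^{-2b}q^{-2a}/\Delta\big).$$

Each of the following choices gives $\Gamma_T\gtrsim k$.

| Positions | Parameters | $k$ |
|---|---|---|
| Diagonal | $p=q=k,\ \Delta=1$ | $\asymp T^{1/(1+2s)}$ |
| Square | $p=q=\Delta=\sqrt k$ | $\asymp T^{2/(3+2s)}$ |
| Row | $p=1,\ q=\Delta=k$ | $\asymp T^{1/(2+2a)}$ |

**Upper bounds.** It remains to match one of these bounds in each parameter range. Let $d_{ij}=i^{-2b}j^{-2a}$, so that $\sum g_{ij}/d_{ij}\le T$. Applying (5) in (16) with $x=kg_{ij}/(Td_{ij})$ gives, for any $k>0$,

$$\gamma\le k+\sum_ic_i+\sum_jr_j+\sum_{g_{ij}>0}\log_+\omega_{ij},\qquad\omega_{ij}=\frac{Td_{ij}}{k(c_i+r_j)}. \tag{17}$$

We will use $\sum_{j\ge1}\log_+(J/j)\le J$ for $J>0$.

*Case $s<\frac12$.* Take $k=\lceil T^{1/(1+2s)}\rceil$. The corner $i,j>k$ of each $\Phi_t$ has trace norm at most $k^{-s}$. By (4), removing it costs a factor $2$ and an additive $8Tk^{-2s}\le8k$.

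For the remaining design, use $c_i=r_i=(T/k)\,i^{-2s}\,\mathbf 1\{i\le k\}$. Since $d_{ij}\le\min(i,j)^{-2s}$, all logarithms in (17) vanish. Also $\sum_ic_i\lesssim Tk^{-2s}\le k$. Hence $\Gamma_T\lesssim k$.

*Case $s>\frac12$ and $b-a<\frac12$.* Take $n=T^{1/(3+2s)}$, $k=n^2$ and $0<\epsilon<1-2(b-a)$. Let $w(x)=x^{\epsilon-1}$ for $x\le1$ and $w(x)=x^{-2s}$ for $x>1$. Put $c_i=r_i=n\,w(i/n)$. Since $w$ is decreasing and integrable, $\sum_ic_i\lesssim k$. Moreover,

$$\omega_{ij}=\frac{(i/n)^{-2b}(j/n)^{-2a}}{w(i/n)+w(j/n)},$$

which is at most $1$ when $i,j>n$. For $i\le n$,

$$\omega_{ij}\le(J_i/j)^{2a},\qquad J_i=n\,(i/n)^{-(2b-1+\epsilon)/(2a)}.$$

Since $(2b-1+\epsilon)/(2a)<1$, these rows contribute at most $2a\sum_{i\le n}J_i\lesssim k$ to (17). The columns $j\le n$ are handled in the same way with $a$ and $b$ exchanged. Hence $\Gamma_T\lesssim k$.

*Case $b-a>\frac12$.* Take $k=T^{1/(2+2a)}$ and $0<\epsilon<2(b-a)-1$. Put $c_i=k\,i^{-1-\epsilon}$ and $r_j=0$. Then

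$$\omega_{ij}=(J_i/j)^{2a},\qquad J_i=k\,i^{-(2b-1-\epsilon)/(2a)}.$$

Both $\sum_ic_i$ and $\sum_iJ_i$ are $O(k)$, so (17) gives $\Gamma_T\lesssim k$. ∎
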